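\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\title{The Largest Domains with Anonymous Arrovian Aggregators\\ for Every Electorate Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arrow's theorem can be avoided by restricting the preferences that agents may hold, and one would like to know how much diversity such a restriction can leave. This has mostly been studied for majority voting, where the largest possible size of a domain is unknown.

Here we let the voting rule vary, and ask only that the domain admits, for every number of agents, an anonymous Arrovian rule whose outcome lies in the domain. This is equivalent to having such a rule for a single even number of agents. We prove that the largest such domain on $n$ alternatives has exactly $C_n=\frac{1}{n+1}\binom{2n}{n}$ orders. In combinatorial terms, a family of permutations whose inversion sets are closed under intersection has at most $C_n$ members.

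We also determine the highest local diversity in this class. No $k$ alternatives can be ranked in more than $C_k$ ways, and every domain of maximum size attains this bound on every subset of the alternatives.
\end{abstract}

\section{Introduction}

By the theorem of \citet{arrow}, a rule which aggregates unrestricted preferences pair by pair and respects unanimity has a dictator. For single-peaked preferences \citet{black} showed that majority voting does the job, and it treats all agents alike. Between these results lies a quantitative problem, which \citet{local} take as their starting point: how varied can preferences be if a well-behaved rule is still to exist?

Most work on this problem fixes the rule to be majority voting, which leads to Condorcet domains. Their maximum size is known for up to eight alternatives \citep{seven,eight}, and the best general construction has about $2.2348^n$ orders \citep{spin}. \citet{local} added a local measure, calling a domain $(k,s)$-abundant if every $k$ alternatives are ranked in at least $s$ ways. They proved that Black's value $s=2^{k-1}$ cannot be exceeded by a Condorcet domain once $n$ is large compared to $k$. They also found that the largest Condorcet domains need not be the most abundant ones.

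However, majority voting is not the only well-behaved rule. Domains admitting some non-dictatorial rule were characterised by \citet{km}. They can contain more than half of all $n!$ orders \citep{kr,kimroush}, but in those examples one agent decides every pair of alternatives except one. It is therefore natural to require \emph{anonymity}, the equal treatment of agents. The existence of anonymous rules has been studied by \citet{stv} and \citet{np}, among others. A domain with such a rule has no triple which is ranked in all six ways, so by a theorem of \citet{raz} it has at most $c^n$ orders for some constant $c$. We know of no sharper earlier bound.

In this paper we solve the extremal problem exactly for the domains which admit an anonymous Arrovian aggregator for every number of agents. As in \citet{ps}, an aggregator must return an order from the domain. We call these \emph{anonymous domains}. They include all maximal Condorcet domains.

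Our main result is that the maximum size of an anonymous domain on $n$ alternatives is the Catalan number $C_n$, for every $n$. The same numbers govern local diversity: the highest abundance is $(k,C_k)$ for all $n\geq k$. So the ceiling $2^{k-1}$ is a feature of majority voting, and other anonymous rules raise it to roughly $4^k$. Moreover, every anonymous domain of maximum size has the highest possible abundance for all $k$ at once.

The examples which attain the bound are well known in combinatorics. They are the Cambrian lattices of \citet{reading}, whose connection with Condorcet domains is studied by \citet{ll}. Our contribution is the upper bound. It says that if each triple of alternatives separately forbids one of the patterns $231$ and $312$, then at most $C_n$ orders survive, however the choices are made. We do not determine the maximum size for rules which exist only for odd electorates, or whose outcome may leave the domain. For those we obtain the ceiling $C_k$ when $n$ is large compared to $k$.

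Section \ref{sec:background} gives the definitions and a normal form for anonymous domains, and Section \ref{sec:examples} gives examples. Section \ref{sec:code} contains the main argument, which encodes each order by two sets of alternatives. Section \ref{sec:ceiling} derives the results on size and abundance. Section \ref{sec:ramsey} treats more general rules, and Section \ref{sec:conclusion} concludes.

\section{Background and Notation}
\label{sec:background}

The alternatives form the set $X=[n]$, and $L(X)$ is the set of linear orders on $X$. Orders are written as words, with the best alternative first. We say that an order \emph{has} $x\,y\,z$ if these alternatives appear in it in this sequence, not necessarily consecutively, and similarly for longer words. The symbol $<$ always compares alternatives as integers.

A \emph{domain} is a non-empty set $D\subseteq L(X)$. Its restriction to $A\subseteq X$ is denoted $D(A)$. The domain is \emph{$(k,s)$-abundant} if $|D(A)|\geq s$ whenever $|A|=k$, and it is \emph{unitary} if it contains $12\ldots n$. A triple $A$ is \emph{free} if $|D(A)|=6$. A \emph{Condorcet domain} is one on which the majority relation of every odd electorate is transitive.

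By a \emph{pair} we mean $(i,j)$ with $i<j$. We call $i$ its \emph{bottom} and $j$ its \emph{top}. The pair is an \emph{inversion} of $u$ if $j$ precedes $i$ in $u$. We identify an order with its set of inversions, which gives a meaning to $u\subseteq v$ and $u\cap v$. A tournament is transitive when it has no cyclic triangle. Hence a set of pairs is an order if and only if on no triple $i<j<k$ does it consist of exactly $\{(i,k)\}$ or exactly $\{(i,j),(j,k)\}$.

An \emph{aggregator} for $N$ agents is a map $F:D^N\to D$. It is \emph{unanimous} if $F(u,\ldots,u)=u$. It is \emph{independent} if its ranking of two alternatives depends only on how the agents rank those two, and it is \emph{Arrovian} if it has both properties. It is \emph{anonymous} if permuting the agents never changes the outcome.

\subsection{Anonymous domains}

\begin{definition}
A domain is \emph{anonymous} if it admits an anonymous Arrovian aggregator for every number of agents. A domain is in \emph{normal form} if it is unitary and closed under intersection.
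\end{definition}

For monotone rules the next statement is in essence due to \citet{np}. We include a direct proof.

\begin{prop}\label{prop:normal}
The following are equivalent for a domain $D$.
\begin{enumerate}
\item $D$ is anonymous.
\item $D$ admits an anonymous Arrovian aggregator for some even number of agents.
\item $D$ is in normal form after a relabelling of the alternatives.
\end{enumerate}
\end{prop}
\begin{proof}
Point 1 implies point 2. Point 3 implies point 1, since we may take $F(u_1,\ldots,u_N)=u_1\cap\dots\cap u_N$.

Assume point 2, and let $G(u,v)\in D$ be the outcome when half of the agents report $u$ and half report $v$. If $u$ and $v$ agree on two alternatives, then $G(u,v)$ agrees with them, by independence and $G(u,u)=u$. If they disagree, then independence and $G(u,v)=G(v,u)$ show that the outcome on these two alternatives is always the same. Call it their default ranking. When all of $D$ agrees on two alternatives, let the common ranking be the default.

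Thus $G(u,v)$ follows a default exactly when at least one of $u$ and $v$ does. Combining all members of $D$ by repeated use of $G$ gives an order in $D$ which follows every default. Relabel so that this order is $12\ldots n$. Then $G(u,v)=u\cap v$.
\end{proof}

The intersection rule keeps the status quo ranking of two alternatives unless all agents wish to reverse it. Electing the first alternative of the outcome is strategyproof: an agent who prefers $y$ to the winner $x$ already supports $y$ against $x$, and so cannot reverse that comparison.

The property of the normal form that we use most often is the following.
\begin{equation}\tag{$*$}\label{star}
\text{There are no $i<j<k$ such that one order of $D$ has $j\,k\,i$ and another has $k\,i\,j$.}
\end{equation}

\begin{prop}\label{prop:star}
Every domain in normal form satisfies \eqref{star}. Conversely, forbid one of the words $j\,k\,i$ and $k\,i\,j$ for each triple $i<j<k$. Then the set of all orders which have no forbidden word is in normal form.
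\end{prop}
\begin{proof}
The intersection of $j\,k\,i$ and $k\,i\,j$ is $\{(i,k)\}$, which is not an order. For the converse, the five permitted inversion sets on a triple are $\emptyset$, $\{(i,j)\}$, $\{(j,k)\}$, the set of all three pairs, and one of $\{(i,j),(i,k)\}$ and $\{(j,k),(i,k)\}$. This list is closed under intersection.
\end{proof}

\section{Examples of anonymous domains}
\label{sec:examples}

\begin{definition}
For $P\subseteq[n]$, the \emph{Cambrian domain} $D_P$ is obtained by forbidding, for each triple $i<j<k$, the word $k\,i\,j$ if $j\in P$ and the word $j\,k\,i$ if $j\notin P$.
\end{definition}

Each of these restrictions is one half of a never condition on $j$. So $D_{[n]}$ contains Black's single-peaked domain, and letting $P$ be the even numbers gives a domain containing the alternating domain of \citet{fishburn}. Both parts of the next theorem are known in other language, the second from \citet{reading}.

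\begin{theorem}\label{thm:examples}
{\ }
\begin{enumerate}
\item Every maximal Condorcet domain is anonymous.
\item Every Cambrian domain on $n$ alternatives is anonymous and has size $C_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
A maximal Condorcet domain contains the majority relation of any three of its orders \citep[Lemma 2.1]{ps}. Fixing one of the three gives an anonymous Arrovian aggregator for two agents. Point 1 now follows from Proposition \ref{prop:normal}.

The domain $D_P$ is anonymous by Propositions \ref{prop:normal} and \ref{prop:star}. To count its orders we insert the alternatives in increasing sequence. Call a gap of an order, including the two ends, \emph{open} if a new largest alternative can be inserted there without creating a forbidden word. The last gap is always open.

Suppose that an order on $[k-1]$ has $s$ open gaps and that $k$ is put in the $r$th of them. If $k\in P$, the open gaps are now the two next to $k$ and the $s-r$ later ones. If $k\notin P$, they are the $r$ open gaps before $k$ and the last gap. In both cases the $s$ new orders have $2,3,\ldots,s+1$ open gaps, each number occurring once. Hence $|D_P|$ does not depend on $P$. Finally, $D_\emptyset$ is the set of $231$-avoiding permutations, and each pattern of length three is avoided by exactly $C_n$ permutations \citep[see][]{ss}.
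\end{proof}

Table \ref{tab:sizes} compares these domains with those available for majority voting.

\begin{table}[ht]
\centering
\caption{Domain sizes for small $n$}\label{tab:sizes}
\begin{tabular}{lrrrrrr}
\toprule
$n$ & 3&4&5&6&7&8\\
\midrule
Black's single-peaked domain &4&8&16&32&64&128\\
Largest Condorcet domain &4&9&20&45&100&224\\
Cambrian domain &5&14&42&132&429&1430\\
\bottomrule
\end{tabular}
\end{table}

\section{Encoding an order by two sets}
\label{sec:code}

Throughout this section $D$ is in normal form. We will attach to each $u\in D$ a small set of inversions which determines $u$, and show that this set can be recovered from its set of bottoms and its set of tops.

The model is the classification of permutations by the bottoms and tops of their descents, due to \citet{fv}. Descents themselves will not do. The orders $43152$ and $41532$ have the same descent bottoms and descent tops, and together they satisfy \eqref{star}. We instead choose the inversions lexicographically, as in the order shattering of \citet{ars}.

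\subsection{Witnessed sets}

Say that the pair $(i,j)$ is \emph{lighter} than $(b,t)$ if $i>b$, or if $i=b$ and $j<t$. This is a linear order on the pairs.

\begin{definition}
Let $u\in D$. A set $M\subseteq u$ is \emph{witnessed} at $u$ if for every $e\in M$ there is an order $u_e\in D$ such that
\[
M\setminus\{e\}\ \subseteq\ u_e\ \subseteq\ u\setminus\{e\}
\]
and $u_e$ agrees with $u$ on every pair lighter than $e$.
\end{definition}

A subset of a witnessed set is witnessed, with the same witnesses.

\begin{lemma}\label{lem:basis}
For every $u\in D$ there is a set $M(u)$, witnessed at $u$, such that every order of $D$ containing $M(u)$ contains $u$.
\end{lemma}
\begin{proof}
For $M\subseteq u$, let $\langle M\rangle\in D$ be the intersection of all orders of $D$ which contain $M$. Give the pairs the weights $1,2,4,\ldots$, starting from the lightest. Let $M(u)$ have least total weight among the sets $M\subseteq u$ with $\langle M\rangle=u$.

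Given $e\in M(u)$, form $M_e$ from $M(u)$ by removing $e$ and adding all inversions of $u$ lighter than $e$. This lowers the weight, so $u_e=\langle M_e\rangle$ is a proper subset of $u$. It therefore cannot contain all of $M(u)$, and so $e\notin u_e$. The other requirements hold by construction.
\end{proof}

Now fix a set $M$ witnessed at $u$. The orders $u$ and $u_e$, for $e\in M$, form the \emph{family} of $M$. Let $z\in D$ be their intersection. We say that $x$ \emph{firmly} precedes $y$ if it does so in every member of the family. In that case $x$ also precedes $y$ in $z$. Note that $x$ firmly precedes $y$ in each of two cases: when $x<y$ and $x$ precedes $y$ in $u$, and when $x>y$ and $x$ precedes $y$ in $z$.

\begin{lemma}\label{lem:side}
If $(b,t)\in M$ and $b<j<t$, then either $j$ firmly precedes both $b$ and $t$, or both firmly precede $j$. No two pairs in $M$ have the same top or the same bottom.
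\end{lemma}
\begin{proof}
Let $e=(b,t)$. The orders $u$ and $u_e$ agree on $(b,j)$ and $(j,t)$ but not on $e$. Hence $u$ has $j\,t\,b$ or $t\,b\,j$, and $j$ stays on the same side of both $b$ and $t$ in $u_e$. Every other member of the family contains $e$ and has no inversions outside $u$, so it ranks the triple as $u$ does. This proves the first claim.

In particular the whole family agrees on $(b,j)$ and on $(j,t)$, so neither pair belongs to $M$.
\end{proof}

Let $T$ and $B$ be the sets of tops and bottoms of the pairs in $M$. These sets may overlap. By the lemma, $M=\{(\beta(t),t):t\in T\}$ for a bijection $\beta:T\to B$. We write $u_t$ for the witness of $(\beta(t),t)$. For $s,t\in T$ we write $s\prec t$ if $s$ precedes $t$ in $z$.

\begin{lemma}\label{lem:before}
Let $x,s\in T$ satisfy $x\preceq s$ and $\beta(s)<x$.
\begin{enumerate}
\item $x$ precedes $\beta(s)$ in every member of the family other than $u_s$.
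\item If $t\in T$, $t\prec x$ and $\beta(s)<t<x$, then some member of the family has $t\,x\,\beta(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In every member other than $u_s$, the alternative $s$ precedes $\beta(s)$. So for point 1 it is enough to show that $x$ firmly precedes $s$ when $x\neq s$. If $x>s$ this is immediate from $x\prec s$. If $x<s$ it follows from $x\prec s$ and Lemma \ref{lem:side}.

For point 2, we have $(t,x)\notin z$, so $t$ precedes $x$ in some member of the family. Since $t>\beta(s)$, the orders $u_s$ and $u$ agree on $(t,x)$. We can therefore choose a member other than $u_s$, and point 1 applies to it.
\end{proof}

\subsection{Uniqueness}

We need one fact which does not involve domains.

\begin{lemma}\label{lem:cross}
Let $\sigma$ be a permutation of a non-empty finite set $T$, and let $\sqsubset$ and $\sqsubset'$ be linear orders on $T$. Then there are $t,x\in T$, possibly equal, such that
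\begin{equation}\label{eq:cross}
x\sqsubseteq t\sqsubseteq\sigma^{-1}(x)
\qquad\text{and}\qquad
t\sqsubseteq' x\sqsubseteq'\sigma(t).
\end{equation}
\end{lemma}
\begin{proof}
List $T$ as $t_1\sqsubset\dots\sqsubset t_d$ and as $x_1\sqsubset'\dots\sqsubset' x_d$. For $0\leq p,q\leq d$ put $U_p=\{t_1,\ldots,t_p\}$, $V_q=\{x_1,\ldots,x_q\}$ and
\[
W(p,q)=|U_p\cap V_q|-|\sigma(U_p)\cap V_q|.
\]
Then $W(p,q)=0$ if $p$ or $q$ lies in $\{0,d\}$. Moreover
\begin{align*}
W(p,q)>W(p-1,q)&\iff t_p\in V_q\ \text{ and }\ \sigma(t_p)\notin V_q,\\
W(p,q)>W(p,q-1)&\iff x_q\in U_p\ \text{ and }\ \sigma^{-1}(x_q)\notin U_p.
\end{align*}
If $W$ has a positive value, take one with $p+q$ least. It exceeds $W(p-1,q)$ and $W(p,q-1)$, so $t=t_p$ and $x=x_q$ satisfy \eqref{eq:cross}. If $W$ has a negative value, take one with $p+q$ greatest. It is exceeded by $W(p+1,q)$ and $W(p,q+1)$, so $t=t_{p+1}$ and $x=x_{q+1}$ satisfy \eqref{eq:cross}. If $W$ is identically zero, then the case $p=1$ gives $\sigma(t_1)=t_1$, and we take $t=x=t_1$.
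\end{proof}

\begin{theorem}\label{thm:unique}
Let $D$ be in normal form, and let $M$ and $M'$ be witnessed at orders $u$ and $u'$ of $D$. If $M$ and $M'$ have the same set of tops and the same set of bottoms, then $M=M'$.
\end{theorem}
\begin{proof}
Suppose not. After deleting the common pairs we may assume that $M$ and $M'$ are disjoint and non-empty. By Lemma \ref{lem:side} they still have the same tops $T$ and the same bottoms. We use $\beta,u_t,z,\prec$ for $M$ and $\beta',u'_t,z',\prec'$ for $M'$. Define a permutation $\sigma$ of $T$ by
\[
\beta'(\sigma(t))=\beta(t).
\]
It has no fixed point. Exchanging $M$ and $M'$ replaces $\sigma$ by $\sigma^{-1}$.

We will rearrange $\prec$ and $\prec'$ as far as certain rules allow, and then use Lemma \ref{lem:cross} to find a further allowed rearrangement.

\medskip
\emph{Step 1: two disjoint sets.} Put
\[
E=\{t\in T: t\prec'\sigma(t)\},\qquad E'=\{t\in T: t\prec\sigma^{-1}(t)\}.
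\]
Suppose that $t\in E\cap E'$, and let $b=\beta(t)$ and $b'=\beta'(t)$. By symmetry assume $b<b'<t$. Lemma \ref{lem:before}(1), with $s=\sigma^{-1}(t)$, shows that $t$ precedes $b'$ in $u$. So $u$ has $t\,b\,b'$ by Lemma \ref{lem:side}. Lemma \ref{lem:before}(1) for $M'$, with $s=\sigma(t)\neq t$, shows that $t$ precedes $b$ in $u'_t$. So $u'_t$ has $b'\,t\,b$. This contradicts \eqref{star}, and hence $E\cap E'=\emptyset$.

\medskip
\emph{Step 2: rearranging the tops.} Call a linear order $\sqsubset$ on $T$ \emph{allowed} for $M$ if, whenever $r\sqsubset y$ but $y\prec r$, both of the following hold:
\begin{itemize}
\item[(a)] $r\leq\beta(y)$;
\item[(b)] $r\in E$ or $r\prec' y$.
\end{itemize}
The order $\prec$ itself is allowed. Among the allowed orders, choose $\sqsubset$ so that the largest element of $T$ comes as late as possible, subject to this the second largest comes as late as possible, and so on. Define $\sqsubset'$ for $M'$ in the same way, with primed and unprimed symbols exchanged. By (a),
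\begin{equation}\label{eq:keep}
r\sqsubset y\ \text{ and }\ \beta(y)<r\quad\Longrightarrow\quad r\prec y,
\end{equation}
and likewise for $M'$. The condition $\beta(y)<r$ holds in particular if $y<r$.

\medskip
\emph{Step 3: applying Lemma \ref{lem:cross}.} Take $t$ and $x$ satisfying \eqref{eq:cross}. We have $t\sqsubset'\sigma(t)$ and $\beta'(\sigma(t))=\beta(t)<t$, so $t\in E$ by \eqref{eq:keep}. In the same way $x\in E'$. By Step 1,
\[
t\neq x,\qquad t\notin E',\qquad x\notin E.
\]
By symmetry assume $t<x$, and write $b=\beta(t)$, so that $b<t<x$.

From \eqref{eq:keep} we get $x\prec t$ and $x\preceq'\sigma(t)$. We also have $t\prec' x$. Otherwise (b) for $\sqsubset'$, applied to $t\sqsubset' x$, would give $t\in E'$ or $t\prec x$. By Lemma \ref{lem:before}(2) with $s=\sigma(t)$, the family of $M'$ has a member $w$ such that
\begin{equation}\label{eq:w}
w\ \text{ has }\ t\,x\,b.
\end{equation}
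Both $x$ and $b$ precede $t$ in $u_t$, and \eqref{star} excludes $x\,b\,t$. Therefore
\begin{equation}\label{eq:ut}
u_t\ \text{ has }\ b\,x\,t.
\end{equation}

\medskip
\emph{Step 4: a better allowed order.} Let
\[
J=\{y\in T: x\sqsubseteq y\sqsubseteq t\},\qquad
S=\{r\in J: r\leq t\ \text{ and }\ r\preceq t\}.
\]
Modify $\sqsubset$ by moving $S$ to the front of the interval $J$, keeping the order within $S$ and within $J\setminus S$. No element larger than $t$ moves earlier, and $x$ moves later because $t\in S$. So we contradict the choice of $\sqsubset$ once we show that the new order is allowed.

The comparisons which change are those with $y\in J\setminus S$, $r\in S$ and $y\sqsubset r$. If $y<t$, then $r\preceq t\prec y$, and the new comparison agrees with $\prec$. So let $y>t$. By \eqref{eq:keep} we have $y\prec r$ and $y\prec t$. We must verify (a) and (b).

\smallskip
For (a) it is enough to show that $\beta(y)\geq t$. Suppose that $\beta(y)<t$. Since $y\prec t$, Lemma \ref{lem:side} shows that $u$ has $\beta(y)\,t\,b$. Then $\beta(y)$ also precedes $b$ in $u_t$. Indeed, if $\beta(y)<b$ this follows from $u_t\subseteq u$, and if $b<\beta(y)<t$ the pair $(b,\beta(y))$ is lighter than $(b,t)$. Next, $x\sqsubseteq y$ and \eqref{eq:keep} give $x\preceq y$, so $x$ precedes $\beta(y)$ in $u_t$ by Lemma \ref{lem:before}(1). Thus $x$ precedes $b$ in $u_t$, contradicting \eqref{eq:ut}.

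\smallskip
Condition (b) holds for $r=t$, since $t\in E$. Let $r<t$, and suppose that $y\prec' r$. By \eqref{eq:keep} and the definition of $S$, the order $z$ has $x\,r\,t$. By \eqref{star}, no order of $D$ has $t\,x\,r$. Both $z'$ and $w$ put $t$ before $x$, so both put $r$ before $x$. Since $(r,y)\in z'\subseteq w$, we conclude that
\begin{equation}\label{eq:yrx}
\text{both $z'$ and $w$ have }\ y\,r\,x.
\end{equation}
In particular $y\neq x$ and $y\prec' x$. Now $x\sqsubset y$ and $x\notin E$, so condition (b) for the allowed order $\sqsubset$ rules out $y\prec x$. Hence $z$ has $x\,y\,r$.

If $x<y$, this contradicts \eqref{eq:yrx} and \eqref{star}. So $x>y>r$, and every member of the family of $M$ has $x\,y\,r$. Together with \eqref{eq:w}, \eqref{eq:ut} and \eqref{eq:yrx} this gives
\[
u_t\ \text{ has }\ b\,x\,y\,r,\qquad\qquad w\ \text{ has }\ y\,r\,x\,b.
\]
In particular $r\neq b$. If $r<b$, these two orders violate \eqref{star} on the triple $r<b<y$. If $b<r<t$, then $r\prec t$ and Lemma \ref{lem:side} show that $r$ firmly precedes $b$, which fails in $u_t$. So (b) holds, and the proof is complete.
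\end{proof}

\section{Size and local diversity of anonymous domains}
\label{sec:ceiling}

Call $(B,T)$, where $B,T\subseteq[n]$, a \emph{code} if there is a bijection $\beta:T\to B$ with $\beta(t)<t$ for all $t\in T$. The following count is standard.

\begin{lemma}\label{lem:count}
There are exactly $C_n$ codes.
\end{lemma}
\begin{proof}
By matching the elements of $B$ and $T$ in increasing order, $(B,T)$ is a code if and only if $n\notin B$, $1\notin T$, $|B|=|T|$, and
\[
h_j=|B\cap[j]|-|T\cap[j+1]|\geq0\qquad(1\leq j\leq n-1).
\]
Form a path of length $2n$ as follows. Begin with an up-step. For $j=1,\ldots,n-1$ take two steps: the first is up if $j\in B$ and down otherwise, and the second is down if $j+1\in T$ and up otherwise. End with a down-step. The height after step $2j+1$ is $2h_j+1$. So this is a bijection from the codes to the Dyck paths of length $2n$, of which there are $C_n$.
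\end{proof}

\begin{theorem}\label{thm:main}
{\ }
\begin{enumerate}
\item The maximum size of an anonymous domain on $n$ alternatives is $C_n$.
\item The restriction of an anonymous domain to $k$ alternatives has at most $C_k$ orders.
\item Every domain on $[n]$ which satisfies \eqref{star} has at most $C_n$ orders.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:normal} we may take the anonymous domain $D$ to be in normal form. Assign to $u\in D$ the set of bottoms and the set of tops of $M(u)$. This is a code by Lemma \ref{lem:side}. If $u$ and $v$ receive the same code, then $M(u)=M(v)$ by Theorem \ref{thm:unique}, and Lemma \ref{lem:basis} gives $u\subseteq v\subseteq u$. Hence $|D|\leq C_n$ by Lemma \ref{lem:count}. Cambrian domains attain the bound by Theorem \ref{thm:examples}.

Point 2 follows because a restriction of a domain in normal form is again in normal form, once its alternatives are renumbered in increasing order. Point 3 follows because, by Proposition \ref{prop:star}, a domain satisfying \eqref{star} is contained in one in normal form.
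\end{proof}

Point 3 covers every domain on which the intersection rule always returns a linear order, whether or not that order lies in the domain. By Theorem \ref{thm:examples}, the bound $C_n$ also holds for all Condorcet domains. For coherent Condorcet domains this was known, since they avoid the pattern $321$ \citep[see][]{spin}. We do not expect the bound to be close to the truth for majority voting.

\subsection{Diversity inheritance}

For Condorcet domains, \citet{local} found that high abundance for one value of $k$ passes only weakly to smaller values, and that the largest domains can be beaten in abundance. For anonymous domains the shortfall from the ceiling never increases on passing to a subset.

\begin{theorem}\label{thm:inherit}
Let $D$ be an anonymous domain on $n$ alternatives, and let $1\leq j\leq k\leq n$.
\begin{enumerate}
\item If $|A|=k$, then $0\leq C_k-|D(A)|\leq C_n-|D|$.
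\item If $D$ is $(k,C_k-\delta)$-abundant, then it is $(j,C_j-\delta)$-abundant.
\item If $|D|=C_n$, then every $k$ alternatives are ranked in exactly $C_k$ ways.
\end{enumerate}
In particular, for all $n\geq k$ the highest abundance of an anonymous domain is $(k,C_k)$.
\end{theorem}
\begin{proof}
Take $D$ in normal form. Exactly $C_n-|D|$ codes are assigned to no order, and exactly $C_k$ codes satisfy $B\cup T\subseteq A$. So at least $C_k-(C_n-|D|)$ orders $u$ have all pairs of $M(u)$ inside $A$. If two such orders $u,v$ agree on $A$, then $M(u)\subseteq v$ and $M(v)\subseteq u$, and so $u=v$ by Lemma \ref{lem:basis}. Together with Theorem \ref{thm:main} this proves point 1.

For point 2, extend a given $j$-set to a $k$-set $A$ and apply point 1 to the anonymous domain $D(A)$. Point 3 is a special case of point 1.
\end{proof}

An anonymous domain of size $C_n$ is thus $(4,14)$-abundant when $n\geq4$. We do not know whether this local condition characterises the extremal domains.

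\begin{problem}
Let $D$ be an inclusion-maximal anonymous domain on $n\geq4$ alternatives which is $(4,14)$-abundant. Must $D$ have size $C_n$?
\end{problem}

\section{Ramsey bounds for more general rules}
\label{sec:ramsey}

Anonymous rules can exist on domains outside our class. The outcome may be allowed to leave the domain, and the parity of the electorate can matter \citep{stv,np}. When $n$ is large compared to $k$, this freedom gives no further local diversity. The proof adapts the Ramsey argument of \citet{local}.

\begin{theorem}\label{thm:ramsey}
For every $k$ there is a number $R(k)$ with the following property. Let $D$ be a domain on $n\geq R(k)$ alternatives, and suppose that for some $N\geq2$ there is an anonymous, unanimous and independent map $F:D^N\to L(X)$. Then $D$ is not $(k,C_k+1)$-abundant.
\end{theorem}
\begin{proof}
On a free triple, $F$ would induce a unanimous and independent rule for unrestricted preferences on three alternatives. By Arrow's theorem that rule has a dictator, which contradicts anonymity. So each triple omits one of the six patterns of length three. Colour it by such a pattern.

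By the theorem of \citet{ramsey}, for large $n$ there is a $k$-set $A$ all of whose triples have the same colour. The orders of $D(A)$ then avoid a fixed pattern of length three, and so $|D(A)|\leq C_k$.
\end{proof}

The Cambrian domains show that $C_k$ cannot be lowered. A positive answer to the next problem would remove the need for $n$ to be large, and would give the exact form of the theorem of \citet{raz}. Our proof does not answer it, since it relies on closure under intersection.

\begin{problem}
Does every domain on $n$ alternatives without a free triple have at most $C_n$ orders?
\end{problem}

\section{Conclusion}
\label{sec:conclusion}

We have determined how diverse a domain can be if, for every number of agents, it admits an anonymous Arrovian rule with outcomes in the domain. It can have $C_n$ orders and no more, and it can rank every $k$ alternatives in $C_k$ ways and no more. Both limits are reached under a simple rule, which reverses a status quo comparison only when all agents agree.

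For majority voting, size and local diversity lead to different optimal domains, and the maximum size remains unknown. For anonymous domains the two problems have a common exact solution, since every largest domain is also a most diverse one on each subset of the alternatives.

\begin{thebibliography}{99}

\bibitem[Akello-Egwell et~al.(2023)]{seven}
Akello-Egwell, D., C. Leedham-Green, A. Litterick, K. Markstr\"om, and S. Riis (2023). Condorcet domains of degree at most seven. arXiv:2306.15993.

\bibitem[Anstee et~al.(2002)]{ars}
Anstee, R. P., L. R\'onyai, and A. Sali (2002). Shattering news. \emph{Graphs and Combinatorics} 18, 59--73.

\bibitem[Arrow(1963)]{arrow}
Arrow, K. J. (1963). \emph{Social Choice and Individual Values}, 2nd edition. Yale University Press.

\bibitem[Black(1948)]{black}
Black, D. (1948). On the rationale of group decision-making. \emph{Journal of Political Economy} 56, 23--34.

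\bibitem[Fishburn(1997)]{fishburn}
Fishburn, P. (1997). Acyclic sets of linear orders. \emph{Social Choice and Welfare} 14, 113--124.

\bibitem[Fran\c{c}on and Viennot(1979)]{fv}
Fran\c{c}on, J. and G. Viennot (1979). Permutations selon leurs pics, creux, doubles mont\'ees et double descentes, nombres d'Euler et nombres de Genocchi. \emph{Discrete Mathematics} 28, 21--35.

\bibitem[Kalai and Muller(1977)]{km}
Kalai, E. and E. Muller (1977). Characterization of domains admitting nondictatorial social welfare functions and nonmanipulable voting procedures. \emph{Journal of Economic Theory} 16, 457--469.

\bibitem[Kalai and Ritz(1980)]{kr}
Kalai, E. and Z. Ritz (1980). Characterization of the private alternatives domains admitting Arrow social welfare functions. \emph{Journal of Economic Theory} 22, 23--36.

\bibitem[Karpov et~al.(2024)]{local}
Karpov, A., K. Markstr\"om, S. Riis, and B. Zhou (2024). Local diversity of Condorcet domains. arXiv:2401.11912.

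\bibitem[Karpov et~al.(2026)]{spin}
Karpov, A., K. Markstr\"om, P. Moros, S. Riis, and B. Zhou (2026). Spin recurrences and the asymptotic growth of Condorcet domains. arXiv:2612.32241.

\bibitem[Kim and Roush(1981)]{kimroush}
Kim, K. H. and F. W. Roush (1981). Effective nondictatorial domains. \emph{Journal of Economic Theory} 24, 40--47.

\bibitem[Labb\'e and Lange(2020)]{ll}
Labb\'e, J.-P. and C. Lange (2020). Cambrian acyclic domains: counting $c$-singletons. \emph{Order} 37, 571--603.

\bibitem[Leedham-Green et~al.(2024)]{eight}
Leedham-Green, C., K. Markstr\"om, and S. Riis (2024). The largest Condorcet domain on 8 alternatives. \emph{Social Choice and Welfare} 62, 109--116.

\bibitem[Nehring and Puppe(2010)]{np}
Nehring, K. and C. Puppe (2010). Abstract Arrowian aggregation. \emph{Journal of Economic Theory} 145, 467--494.

\bibitem[Puppe and Slinko(2019)]{ps}
Puppe, C. and A. Slinko (2019). Condorcet domains, median graphs and the single-crossing property. \emph{Economic Theory} 67, 285--318. arXiv:1507.08219.

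\bibitem[Ramsey(1930)]{ramsey}
Ramsey, F. P. (1930). On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} 30, 264--286.

\bibitem[Raz(2000)]{raz}
Raz, R. (2000). VC-dimension of sets of permutations. \emph{Combinatorica} 20, 241--255.

\bibitem[Reading(2006)]{reading}
Reading, N. (2006). Cambrian lattices. \emph{Advances in Mathematics} 205, 313--353.

\bibitem[Sethuraman et~al.(2006)]{stv}
Sethuraman, J., C.-P. Teo, and R. V. Vohra (2006). Anonymous monotonic social welfare functions. \emph{Journal of Economic Theory} 128, 232--254.

\bibitem[Simion and Schmidt(1985)]{ss}
Simion, R. and F. W. Schmidt (1985). Restricted permutations. \emph{European Journal of Combinatorics} 6, 383--406.

\end{thebibliography}

\end{document}
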